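# Multi-Class Classification from Pairwise Similarity Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary classifier can be trained from similar (S) pairs, whose two members share an unobserved class, together with unlabeled data. We show that S pairs alone suffice for approximately optimal classification, for any number of classes and any distribution, with no knowledge of the class-priors. Our method maximizes the trace of the square root of the co-occurrence matrix of predicted labels. Up to a renaming of the classes, its limiting error is at most $1+1/\sqrt2$ times the best error in the model, and its limiting accuracy is at least the square of the best accuracy. Both statements follow from one explicit curve, and no learner that selects from the model can improve this curve at any point. We give an estimation error bound and a matching lower bound. We also prove that the square law persists when unlabeled data and dissimilar pairs are added, and that a polynomial loss remains for learners that may leave the model.

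## 1. Introduction

It is often easier to learn that two examples belong to the same class than to learn which class that is. Bao, Niu and Sugiyama (2018) showed that such *similar (S)* pairs, together with *unlabeled (U)* points, yield an unbiased estimator of the binary classification risk. The estimator uses the pairs only through the marginal distribution of their members. It requires the class-prior $\pi_+$, and its error bound diverges as $\pi_+\to1/2$. Shimada et al. (2021) added *dissimilar (D)* pairs. Bao et al. (2022) showed that S and D pairs determine a binary decision boundary for every class-prior, and they noted that the multi-class extensions lacked a theory.

With more classes, pairs need not determine the class-posteriors. Existing guarantees impose conditions under which they do. The likelihood method of Hsu et al. (2019) was analyzed by Nguyen et al. (2023), assuming anchor points or sufficiently scattered posteriors and a model that approximates the truth. Work on mixtures with grouped observations likewise concerns identifiable cases (Vandermeulen and Scott, 2019; Ritchie et al., 2020). The analysis of contrastive learning by Arora et al. (2019) evaluates a classifier that is subsequently trained with labels. Using S pairs alone raises a further difficulty. A constant classifier agrees with all of them, and collapsed solutions were reported by Cao et al. (2021).

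We ask how good a classifier S pairs can guarantee when nothing is assumed. We call this problem *S classification*. Table 1 compares it with earlier settings.

**Table 1.** Guarantees for classification from pairwise supervision.

| Work | Classes | Data | Conditions | Guarantee |
|---|---|---|---|---|
| Bao et al. (2018) | 2 | S, U | known $\pi_+\neq1/2$ | consistency |
| Bao et al. (2022) | 2 | S, D | any class-prior | consistency up to sign |
| Nguyen et al. (2023) | any | S, D | identifiability, expressive model | recovery of posteriors |
| This paper | any | S | none | optimal approximation |

We make three contributions.

1. We introduce a score that is computable from S pairs and brackets the accuracy of every classifier, independently of the number of classes (Section 2). We bound the estimation error of its maximizer (Section 3).
2. We prove that the whole accuracy guarantee is optimal among *proper* learners, meaning those that return a member of the model. The convergence rate is optimal as well (Section 4).
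3. We show that richer pairwise supervision does not remove the loss, even for improper learners (Section 5).

Our score has several precedents. Ji et al. (2019) form the same co-occurrence matrix and maximize its mutual information. Cui et al. (2020) maximize the nuclear norm of a matrix of predictions on unlabeled data. In quantum state discrimination, the Holevo–Curlander bounds place the optimal success probability between the trace of a square root and the square of that trace (Tyson, 2009). Wang and Ma (2017) bound the energy of a graph through its vertex cover number, and Lemma 2 below is a sharp weighted inequality of that kind.

## 2. Classification from Pairwise Similarity Alone

### 2.1 Preliminaries

Let $P$ be a distribution of $(X,Y)$ on $\mathcal X\times[K]$. Write $\mu_y(B)=P(X\in B,Y=y)$ and $\pi_y=\mu_y(\mathcal X)$. Classes may be empty, so $K$ need only be an upper bound on their number. The confusion matrix of a classifier $h:\mathcal X\to[K]$ is
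$$C_h(i,y)=P(h(X)=i,\ Y=y).$$

For a nonnegative $K\times K$ matrix $C$, let $|C|_1$ be the sum of its entries, and let $\nu(C)=\max_\sigma\sum_iC_{i\sigma(i)}$, where $\sigma$ ranges over permutations. Pairs carry no information about the names of classes. We therefore measure accuracy and error after the best renaming:
$$A(h)=\nu(C_h),\qquad R(h)=1-A(h).$$

A *model* $\mathcal H$ is a set of classifiers. We put $A^*=\sup_{h\in\mathcal H}A(h)$ and $R^*=1-A^*$, and we assume the usual measurability conditions. The nuclear norm is denoted by $\|\cdot\|_*$.

### 2.2 Pairwise Similarity

Following Bao et al. (2018), an S pair consists of two independent examples conditioned on having equal labels. Its distribution is
$$P_{\rm S}=\frac1{\pi_{\rm S}}\sum_{y=1}^K\mu_y\otimes\mu_y,\qquad \pi_{\rm S}=\sum_{y=1}^K\pi_y^2. \tag{1}$$
The learner receives $n$ independent pairs from $P_{\rm S}$ and nothing else. The two members of a pair are dependent in general, and our method exploits this dependence.

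Define the *co-occurrence matrix* $S_h(i,j)=P_{\rm S}(h(X)=i,\ h(X')=j)$. For a symmetric matrix $M$ with eigenvalues $\lambda_i(M)$, define
$$\phi(M)=\sum_i\sqrt{\max\{\lambda_i(M),0\}}.$$

**Lemma 1.** *For every classifier, $S_h=C_hC_h^\top/\pi_{\rm S}$. Hence $\sqrt{\pi_{\rm S}}\,\phi(S_h)=\|C_h\|_*$.*

This follows by evaluating (1) on $\{h=i\}\times\{h=j\}$. The unknown factor $\sqrt{\pi_{\rm S}}$ is the same for all classifiers. S pairs therefore suffice to rank classifiers by the nuclear norms of their unobserved confusion matrices.

### 2.3 Accuracy Bounds with S Data

For an integer $k\ge1$, let $\alpha_k=\sqrt{k+1}-\sqrt k$ and $\beta_k=\sqrt k-k\alpha_k$.

**Lemma 2.** *For every nonnegative square matrix $C$ and every $k\ge1$,*
$$\nu(C)\le\|C\|_*\le\alpha_k|C|_1+\beta_k\,\nu(C).$$

Let $\Gamma$ be the increasing function on $(0,1]$ that satisfies
$$\Gamma\big(1/\sqrt k\big)=1/k\qquad(k=1,2,\dots)$$
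and is affine between consecutive nodes. Set $\Gamma(a)=0$ for $a\le0$, and put
$$\kappa=1+1/\sqrt2\approx1.707.$$
Since $\Gamma$ interpolates the convex function $a^2$, for $a\in[0,1]$ we have
$$a^2\le\Gamma(a)\le a,\qquad 1-\Gamma(a)\le\kappa(1-a). \tag{2}$$
The last inequality is an equality for $a\ge1/\sqrt2$.

**Theorem 1.** *For every $K$, $P$ and $h$,*
$$\Gamma\big(\sqrt{\pi_{\rm S}}\,\phi(S_h)\big)\le A(h)\le\sqrt{\pi_{\rm S}}\,\phi(S_h).$$
*Consequently, any maximizer $\bar h$ of $\phi(S_h)$ over $\mathcal H$ satisfies*
$$A(\bar h)\ge\Gamma(A^*)\ge(A^*)^2,\qquad R(\bar h)\le\kappa R^*.$$

Lemma 2 and Theorem 1 are proved in Appendix A.

To see why the score avoids collapse, take two equally likely classes with disjoint supports. The correct classifier scores $\sqrt2$ and a constant classifier scores $1$. An even split unrelated to the classes scores $1/\sqrt2$.

*Remark.* Suppose pairs are generated by drawing a class with probability $w_y$ and then two independent examples from it, as in Arora et al. (2019). This is (1) with class-priors proportional to $\sqrt{w_y}$. Our guarantees then hold under those priors, which equal $w_y$ when the classes are balanced.

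### 2.4 Practical Implementation

Given pairs $(x_t,x_t')_{t=1}^n$, and writing $e_i$ for the standard basis vectors, set
$$\widehat S_h=\frac1{2n}\sum_{t=1}^n\Big(e_{h(x_t)}e_{h(x_t')}^\top+e_{h(x_t')}e_{h(x_t)}^\top\Big),\qquad \widehat h\in\arg\max_{h\in\mathcal H}\phi(\widehat S_h). \tag{3}$$
The method has no tuning parameter. Scoring a classifier takes one pass through the data and one $K\times K$ eigendecomposition. As with zero-one risk minimization, the search over a large model may be computationally hard. Our results concern its statistical behavior.

## 3. Estimation Error Bound

The square root is not Lipschitz at zero, and $S_h$ may be singular. The next lemma shows that the resulting instability is controlled by the error of the classifier. For matrices with nonnegative entries, write
$$d(M,M')^2=\sum_{i,j}\Big(\sqrt{M_{ij}}-\sqrt{M'_{ij}}\Big)^2.$$

**Lemma 3.** *Let $C$ be a nonnegative $K\times K$ matrix, and put $G=CC^\top$ and $r=|C|_1-\nu(C)$. Let $\widehat G$ be symmetric with nonnegative entries. If $\zeta>0$ and $\sqrt K\,d(G,\widehat G)\le\zeta$, then*
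$$|\phi(\widehat G)-\phi(G)|\le4\sqrt{r\zeta}+6\zeta.$$

See Appendix B for the proof.

Let $\Pi(m)$ be the largest number of labelings that $\mathcal H$ induces on $m$ points. We have $\Pi(m)\le|\mathcal H|$. If $\mathcal H$ has Natarajan dimension $d_{\rm N}$, then $\log\Pi(m)\le d_{\rm N}\log(mK^2)$ (Natarajan, 1989).

**Theorem 2.** *For $\delta\in(0,1)$, let*
$$\zeta=5\sqrt{\frac{K\pi_{\rm S}\big(K^2+\log(2\Pi(4n)/\delta)\big)}{n}},\qquad \varepsilon=10\sqrt{R^*\zeta}+60\,\zeta.$$
*For every $P$, with probability at least $1-\delta$, the classifier (3) satisfies*
$$A(\widehat h)\ge\Gamma(A^*-\varepsilon),\qquad R(\widehat h)\le\kappa\,(R^*+\varepsilon).$$

See Appendix C for the proof.

The class-priors enter only through $K\pi_{\rm S}\in[1,K]$, which is smallest for balanced classes. At the exact factor $\kappa$, the remainder is of order $n^{-1/4}$ for a fixed finite model. For any $\gamma\in(0,1]$, the inequality of arithmetic and geometric means gives
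$$R(\widehat h)\le(\kappa+\gamma)R^*+O(\zeta/\gamma).$$
Thus the same classifier attains the parametric rate for every larger factor.

## 4. Optimality of the Method

The lower bounds in this section apply to all proper learners that use S pairs. A learner may be randomized and may know the class-priors.

### 4.1 Optimality of the Curve

**Theorem 3.** *For every $a\in(0,1]$ there are a number of classes $K$, a model $\{h_1,h_2\}$ on a finite space, and distributions $P_1,P_2$ with the same $P_{\rm S}$ and the same class-priors, such that under $P_s$,*
$$A(h_s)=a,\qquad A(h_{3-s})=\Gamma(a).$$
*Hence, for every sample size, every proper learner has accuracy $\Gamma(A^*)$ with probability at least $1/2$ under one of the two distributions.*

*Moreover, for every $N\ge2$ there are a model and $N$ distributions with $R^*>0$ such that every proper learner has error $\kappa R^*$ with probability at least $1-1/N$ under one of them.*

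See Appendix D for the proof.

Theorems 2 and 3 identify $\Gamma$ as exactly the best accuracy guarantee that a proper learner can give with high probability. The second part shows that $\kappa$ is also optimal for the expected error. Appendix F contains an example in which the factor $\kappa$ occurs with only two classes.

### 4.2 Optimality of the Rate

**Theorem 4.** *Let $K\ge4$ and $g=\lfloor K/4\rfloor$. Let $m\le g$, $N$ and $n$ be positive integers, let $r\in[0,1/16]$, and suppose that*
$$\xi=\sqrt{\frac{g\log(1+N/4)}{8mn}}\le\frac1{16}.$$
*There are a model of size $2N$ and a family of $K$-class distributions, all with $R^*=r$ and $\frac1{4m}\le\pi_{\rm S}\le\frac2m$, with the following property. For every proper learner using $n$ S pairs, under some member of the family, with probability at least $1/4$,*
$$R(\widehat h)\ge\kappa\Big(R^*+\tfrac12\sqrt{R^*\xi}+\tfrac12\xi\Big).$$

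See Appendix E for the proof.

Here $\xi\asymp\sqrt{K\pi_{\rm S}\log|\mathcal H|/n}$. Suppose that $\delta$ is fixed and $\log|\mathcal H|\ge K^2$. Then Theorem 2 has the exact leading constant, and both of its remainder terms have the right joint dependence on $n$, $K$, $\pi_{\rm S}$, $|\mathcal H|$ and $R^*$, up to universal constants.

## 5. Relation between S Classification and Richer Pairwise Supervision

Call two distributions *pairwise equivalent* if they have the same class-priors and induce the same law of $(X,X',\mathbf 1[Y=Y'])$ for two independent examples. No amount of S, D and U data can distinguish them.

### 5.1 Proper Learners

**Theorem 5.** *In each case below there are pairwise equivalent distributions $P_1,P_2$ and classifiers $h_1,h_2$ for which the stated relations hold under $P_s$, for $s=1,2$.*

1. *For any prime power $q$, with uniform class-priors, $A(h_s)=\frac1{q+1}$ and $A(h_{3-s})=\frac1{q^2+q+1}$.*
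2. *With three classes, $R(h_{3-s})=\frac{11}8R(h_s)>0$. With six classes, $R(h_{3-s})=\frac32R(h_s)>0$.*

See Appendix F for the proof.

The first part gives accuracy $(1+o(1))(A^*)^2$ as $q\to\infty$. In this regime, the additional data improve the worst-case guarantee of (3) by at most a factor $1+o(1)$. The second part shows that distribution-free consistency is special to two classes. With six or more classes, the additional data cannot lower the factor $1.707$ below $1.5$.

### 5.2 Improper Learners

A learner might try to avoid these bounds by combining classifiers. A polynomial loss remains even then.

**Theorem 6.** *Let $K=64^j$ with $j\ge1$. There is a family of pairwise equivalent $K$-class distributions with uniform class-priors, each with Bayes accuracy at least*
$$a=\frac{K^{-2/3}}{10\sqrt{\log K}},$$
*with the following property. Every learner using S, D and U data, with unrestricted output and sample size, has expected accuracy at most $3/K=a^{3/2-o(1)}$ under some member of the family.*

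See Appendix G for the proof.

## 6. Conclusion

Similar pairs alone give an agnostic guarantee for any number of classes. The best guarantee available to a proper learner is the curve $\Gamma$, and maximizing one spectral score attains it. The convergence rate is optimal when $\log|\mathcal H|\ge K^2$.

Two quantities remain undetermined. With full pairwise supervision and at least six classes, the optimal error factor for proper learners lies in $[3/2,\kappa]$. For improper learners, the optimal accuracy exponent lies in $[3/2,2]$.

## A. Proofs of Lemma 2 and Theorem 1

**Proof of Lemma 2.** Permutation matrices have operator norm one, so $\nu(C)\le\|C\|_*$.

The line $t\mapsto\alpha_kt+\beta_k$ meets the concave function $\sqrt t$ at $k$ and $k+1$. Hence $\sqrt j\le\alpha_kj+\beta_k$ for every integer $j\ge0$. A vector $x$ with entries in $[0,u]$ is the integral over $t\in[0,u]$ of the indicator vectors of $\{i:x_i>t\}$. Therefore
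$$\|x\|_2\le\int_0^u\sqrt{\#\{i:x_i>t\}}\,dt\le\alpha_k\|x\|_1+\beta_ku. \tag{A.1}$$

By the duality theorem for weighted bipartite matching (Egerváry, 1931), there are $u_i,v_j\ge0$ such that
$$C_{ij}\le u_i+v_j,\qquad\sum_iu_i+\sum_jv_j=\nu(C).$$
Put $B_{ij}=\min\{C_{ij},u_i\}$ and $B'=C-B$. Row $i$ of $B$ has entries in $[0,u_i]$, and column $j$ of $B'$ has entries in $[0,v_j]$. Decompose $B$ into its rows and $B'$ into its columns. The triangle inequality and (A.1) give
$$\|C\|_*\le\sum_i\|B_{i\cdot}\|_2+\sum_j\|B'_{\cdot j}\|_2\le\alpha_k|C|_1+\beta_k\nu(C).\qquad\square$$

**Proof of Theorem 1.** The affine function $\alpha_k+\beta_ka$ equals $1/\sqrt k$ at $a=1/k$, and it equals $1/\sqrt{k+1}$ at $a=1/(k+1)$. It therefore coincides with $\Gamma^{-1}$ between these points.

Since $A(h)\ge1/K>0$, we can choose $k$ with $A(h)\in[\frac1{k+1},\frac1k]$. As $|C_h|_1=1$, Lemma 2 yields
$$A(h)\le\|C_h\|_*\le\Gamma^{-1}(A(h)).$$
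By Lemma 1, this is the first claim. A maximizer satisfies $\|C_{\bar h}\|_*\ge\sup_h\|C_h\|_*\ge A^*$, so $A(\bar h)\ge\Gamma(A^*)$. The remaining claims follow from (2). $\square$

## B. Proof of Lemma 3

Write $M_+$ for the positive part of a symmetric matrix $M$. We use four properties of $\phi$.

**(a)** If $M\preceq M'$, then $\phi(M)\le\phi(M')$. This follows from monotonicity of eigenvalues.

**(b)** For every matrix $B$, $\phi(BB^\top)=\|B\|_*$.

**(c)** $\phi(M+M')\le\phi(M)+\phi(M')$. Indeed, $M+M'\preceq BB^\top$ for $B=[M_+^{1/2},\,(M'_+)^{1/2}]$, and $\|B\|_*\le\phi(M)+\phi(M')$.

**(d)** Let $M,T,Z$ be symmetric, let $F\succeq0$, and suppose $T^2\preceq4(M_++F)$. Then for every $\tau\in(0,1]$,
$$\phi\big(M\pm(TZ+ZT)\big)\le\phi(M)+\tau\phi(F)+\frac2\tau\|Z\|_*.$$

To prove (d), set $W=(M_++\tau^2F)^{1/2}$. By (c), $\operatorname{tr}W\le\phi(M)+\tau\phi(F)$. Since $T^2\preceq(2/\tau)^2W^2$, the range of $T$ lies in that of $W$. With $W^\dagger$ the pseudoinverse, $U=W^\dagger T$ thus satisfies $T=WU=U^\top W$ and $\|U\|_{\rm op}\le2/\tau$. Now
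$$(W\pm ZU^\top)(W\pm ZU^\top)^\top=W^2\pm(TZ+ZT)+ZU^\top UZ\succeq M\pm(TZ+ZT).$$
By (a) and (b), the left side of (d) is at most $\|W\pm ZU^\top\|_*\le\operatorname{tr}W+(2/\tau)\|Z\|_*$. This proves (d).

**Step 1: control of the diagonal.** Permuting the columns of $C$ does not change $G$, so assume $\nu(C)=\operatorname{tr}C$. Write $C=D+N$, where $D$ is the diagonal part. Then $|N|_1=r$. Define
$$t_i=\sqrt{G_{ii}},\qquad T=\operatorname{diag}(t_i),\qquad B=\operatorname{diag}(\|N_{i\cdot}\|_2),\qquad F=NN^\top+B^2.$$
We have $T^2=D^2+B^2$ and $D^2=(C-N)(C-N)^\top\preceq2G+2NN^\top$. Hence
$$T^2\preceq2(G+F),\qquad\phi(F)\le\|N\|_*+\operatorname{tr}B\le2r. \tag{B.1}$$

**Step 2: decomposition of the perturbation.** Let $\Delta_{ij}=\widehat G_{ij}^{1/2}-G_{ij}^{1/2}$, with square roots taken entrywise. Define
$$Z_{ij}=\frac{2\sqrt{G_{ij}}\,\Delta_{ij}}{t_i+t_j},\qquad Q_{ij}=\Delta_{ij}^2,\qquad L=\operatorname{diag}\Big(\sum_jQ_{ij}\Big),$$
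where $0/0=0$. Then
$$\widehat G=G+TZ+ZT+Q.$$
Since $G_{ij}\le t_it_j$, we have $|Z_{ij}|\le|\Delta_{ij}|$. Diagonal dominance gives $\pm Q\preceq L$. By the Cauchy–Schwarz inequality,
$$\|Z\|_*\le\sqrt K\|\Delta\|_{\rm F}\le\zeta,\qquad\phi(L)\le\sqrt K\|\Delta\|_{\rm F}\le\zeta.$$

**Step 3: upper bound.** By (a), (c), (d) and (B.1),
$$\phi(\widehat G)\le\phi(G+TZ+ZT)+\phi(L)\le\phi(G)+2\tau r+\frac{2\zeta}\tau+\zeta.$$

**Step 4: lower bound.** From $(T/2+2Z)^2\succeq0$ we obtain
$$G\preceq\widehat G_++T^2/4+4Z^2+L.$$
Substituting this into (B.1) and rearranging gives $T^2\preceq4(\widehat G_++F')$, where $F'=F+4Z^2+L$. By (b) and (c), $\phi(F')\le2r+3\zeta$. Applying (d) with $M=\widehat G$ and $F'$ yields
$$\phi(G)\le\phi\big(\widehat G-(TZ+ZT)\big)+\phi(L)\le\phi(\widehat G)+\tau(2r+3\zeta)+\frac{2\zeta}\tau+\zeta.$$

Steps 3 and 4 show that $|\phi(\widehat G)-\phi(G)|\le2\tau r+2\zeta/\tau+4\zeta$ for all $\tau\in(0,1]$. Choose $\tau=\sqrt{\zeta/r}$ if $\zeta\le r$, and $\tau=1$ otherwise. $\square$

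## C. Proof of Theorem 2

Put $\Lambda=K^2+\log(2\Pi(4n)/\delta)$. We first prove a uniform deviation bound by the classical symmetrization method.

**Lemma 4.** *With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies $d(\widehat S_h,S_h)\le5\sqrt{\Lambda/n}$.*

*Proof.* Let $E_h$ be the empirical distribution of $(h(x_t),h(x_t'))$ on $[K]^2$, so that $\widehat S_h=(E_h+E_h^\top)/2$. The function $d^2$ is convex in its first argument and $S_h$ is symmetric. Hence $d(\widehat S_h,S_h)\le d(E_h,S_h)$.

Let $E'_h$ be computed from an independent sample of the same size. For fixed $h$,
$$\mathbb E\,d(E'_h,S_h)^2\le\sum_{c:\,S_h(c)>0}\frac{\operatorname{Var}E'_h(c)}{S_h(c)}\le\frac{K^2}n.$$
Thus $d(E_h',S_h)\le\sqrt{2K^2/n}$ with probability at least $1/2$. Conditioning on the first sample and using the triangle inequality, we get for every $s>0$
$$\Pr\Big(\sup_hd(E_h,S_h)>s+\sqrt{2K^2/n}\Big)\le2\Pr\Big(\sup_hd(E_h,E'_h)>s\Big). \tag{C.1}$$

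Swap the $t$-th pairs of the two samples according to independent uniform signs $\sigma_t$. This preserves their joint law. Condition on the $4n$ points, on which $\mathcal H$ induces at most $\Pi(4n)$ labelings, and fix one labeling.

Let $c_t,c'_t\in[K]^2$ be the cells of the two $t$-th pairs, and let $n_c$ count how many of the $2n$ pairs fall in cell $c$. Define vectors in $\mathbb R^{K^2}$ by
$$v_t=\frac{e_{c_t}}{\sqrt{n_{c_t}}}-\frac{e_{c'_t}}{\sqrt{n_{c'_t}}},\qquad V=\sum_t\sigma_tv_t.$$
The inequality $(\sqrt a-\sqrt b)^2\le(a-b)^2/(a+b)$ shows that, after swapping, $d(E_h,E'_h)^2\le\|V\|^2/n$.

For every vector $g$ we have $\sum_t\langle g,v_t\rangle^2\le2\|g\|^2$. Taking $g$ to be standard Gaussian,
$$\mathbb E_\sigma e^{\|V\|^2/8}=\mathbb E_g\mathbb E_\sigma e^{\langle g,V\rangle/2}\le\mathbb E_ge^{\|g\|^2/4}=2^{K^2/2}.$$
Let $s=\sqrt{8\Lambda/n}$. By Markov's inequality and a union bound, the right side of (C.1) is at most $2\Pi(4n)2^{K^2/2}e^{-\Lambda}\le\delta$. Finally, $\sqrt8+\sqrt2<5$. $\square$

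**Proof of Theorem 2.** Work on the event of Lemma 4. Lemma 3, applied to $G=\pi_{\rm S}S_h$ and $\widehat G=\pi_{\rm S}\widehat S_h$, gives
$$\Big|\sqrt{\pi_{\rm S}}\,\phi(\widehat S_h)-\|C_h\|_*\Big|\le4\sqrt{R(h)\zeta}+6\zeta\qquad\text{for all }h\in\mathcal H.$$
Write $x=R(\widehat h)^{1/2}$, $y=(R^*)^{1/2}$ and $z=\zeta^{1/2}$. Compare $\widehat h$ with classifiers whose errors tend to $R^*$, and use $\|C_h\|_*\ge A(h)$. This gives
$$\|C_{\widehat h}\|_*\ge A^*-(4xz+4yz+12z^2). \tag{C.2}$$

Lemma 2 with $k=1$ gives $\|C_{\widehat h}\|_*\le1-x^2/\kappa$. Hence $x^2\le\kappa(y^2+4xz+4yz+12z^2)$, or equivalently
$$(x-2\kappa z)^2\le\kappa(y+2z)^2+(8\kappa+4\kappa^2)z^2.$$
It follows that
$$x\le\sqrt\kappa\,y+\Big(2\kappa+2\sqrt\kappa+\sqrt{8\kappa+4\kappa^2}\Big)z\le\tfrac32y+12z.$$
Substituting into (C.2), we obtain $\|C_{\widehat h}\|_*\ge A^*-10yz-60z^2=A^*-\varepsilon$. Theorem 1 now gives the accuracy bound. The inequality $\|C_{\widehat h}\|_*\le1-R(\widehat h)/\kappa$ gives the error bound. $\square$

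## D. Proof of Theorem 3

We build the space from disjoint *blocks*. Different blocks carry different classes and receive different predicted labels. Confusion matrices are then block diagonal up to permutations, and accuracy is a sum over blocks.

A block with parameters $(k,b)$ consists of $k$ points and is in one of two states.

- A *pure* block carries one class of mass $b$, uniform on the block.
- A *mixed* block carries $k$ classes, each of mass $b/\sqrt k$ and uniform on the block.

In both states, its contribution to $\sum_y\mu_y\otimes\mu_y$ is $b^2$ times the uniform distribution on pairs from the block. So the states do not affect $P_{\rm S}$.

A classifier either *merges* a block by giving it one label, or *splits* it by giving each point its own label. The contributions to accuracy are as follows.

| State | Total mass | Merged | Split |
|---|---|---|---|
| pure | $b$ | $b$ | $b/k$ |
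| mixed | $b\sqrt k$ | $b/\sqrt k$ | $b/\sqrt k$ |

Take two such blocks. Under $P_s$, let block $s$ be mixed and the other pure. Let $h_s$ split block $s$ and merge the other. The total mass is $\lambda=b(1+\sqrt k)$. Under $P_s$, the two classifiers collect accuracy
$$h_s:\quad b+\frac b{\sqrt k}=\frac\lambda{\sqrt k},\qquad\qquad h_{3-s}:\quad\frac bk+\frac b{\sqrt k}=\frac\lambda k.$$
This construction uses $k+1$ classes and labels. The class-priors agree when classes are named by their roles.

Given $a$, choose $k$ and $\lambda\in[0,1]$ with $a=\lambda/\sqrt k+(1-\lambda)/\sqrt{k+1}$. Take the disjoint union of the construction for $k$ with mass $\lambda$ and the construction for $k+1$ with mass $1-\lambda$. The two accuracies are $a$ and $\lambda/k+(1-\lambda)/(k+1)=\Gamma(a)$. A learner's output has the same law under $P_1$ and $P_2$. Under one of them, it therefore selects $h_{3-s}$ with probability at least $1/2$.

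For the second part, take $N$ blocks with $k=2$ and $b=1/(N-1+\sqrt2)$. Under $P_s$ only block $s$ is mixed, and $h_s$ splits only block $s$. Then $R(h_s)=b/\sqrt2$, while every other classifier in the model has error $b/\sqrt2+b/2=\kappa b/\sqrt2$. The law of the output does not depend on $s$, so some $h_s$ is selected with probability at most $1/N$. $\square$

## E. Proof of Theorem 4

Set
$$v=\tfrac12\big(\sqrt{r\xi}+\xi\big),\qquad u=r+v,\qquad\theta=v/u,\qquad b=\sqrt2\,u/g.$$
Then $u\le1/8$ and $0<\theta\le1$. Also,
$$v^2\le\tfrac12(r\xi+\xi^2)\le\xi u. \tag{E.1}$$

**Distributions.** The space consists of $m$ isolated points and two *sides* $s\in\{+,-\}$. Each side contains $g$ copies of the cube $\{\pm1\}^N$. Densities on a cube are taken with respect to its uniform probability measure. For $j\in[N]$, define $P_{s,j}$ as follows.

- Each cube on side $s$ carries two classes, with densities $\frac b{\sqrt2}(1\pm\theta x_j)$.
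- Each cube on side $-s$ carries one class, with density $b$.
- The remaining mass is divided equally among the isolated points, each of which is its own class.

There are $m+3g\le K$ nonempty classes. The cubes have total mass $(2+\sqrt2)u<1/2$. Hence
$$\pi_{\rm S}=\frac{(1-(2+\sqrt2)u)^2}m+\frac{4u^2}g\in\Big[\frac1{4m},\frac2m\Big].$$

**Model.** The classifier $h_{s,j}$ splits each cube on side $s$ according to $x_j$, and it gives one label to each other cube and each isolated point. No label is shared between cubes or isolated points. Under $P_{s,j}$:

- $h_{s,j}$ has error $u(1-\theta)=r$;
- $h_{s,j'}$ has error $u$ for $j'\ne j$;
- $h_{-s,j'}$ has error $u+gb/2=\kappa u$ for every $j'$.

Thus $R^*=r$. Since $\kappa u=\kappa(r+v)$, it suffices to show that the learner selects the wrong side with probability at least $1/4$ under some $P_{s,j}$.

**Indistinguishability.** Let $Q$ be the distribution of an S pair when $\theta$ is replaced by $0$ and $b$ is unchanged. It does not depend on $(s,j)$. Relative to $Q$, an S pair from $P_{s,j}$ has density
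$$L_{s,j}=1+\theta^2x_jx'_j\,\mathbf 1[\text{the pair lies on side }s].$$
Each side has $Q$-probability $p=gb^2/\pi_{\rm S}\le8mu^2/g$, and
$$\mathbb E_Q[L_{s,j}L_{s,j'}]=1+\theta^4p\,\mathbf 1[j=j'].$$
By (E.1), $n\theta^4p\le(8mn/g)(v^2/u)^2\le\log(1+N/4)$.

Let $M_s$ be the law of the whole sample under $P_{s,j}$, averaged uniformly over $j$. Then
$$\chi^2(M_s\,\|\,Q^n)=\frac{(1+\theta^4p)^n-1}N\le\frac14.$$
The total variation distance between $M_s$ and $Q^n$ is therefore at most $1/4$.

Under $Q^n$, the learner selects some side, say $-s$, with probability at least $1/2$. It selects that side with probability at least $1/4$ under $M_s$, and hence under $P_{s,j}$ for some $j$. $\square$

## F. Proof of Theorem 5

**Part 1.** We use the duality between points and planes in projective three-space. Call the subspaces of $\mathbb F_q^4$ of dimensions one, two and three *points*, *lines* and *planes*. There are $K=q^3+q^2+q+1$ points and equally many planes. Each line contains $q+1$ points and lies in $q+1$ planes. Fix an ordering of both lists for every line.

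Let $X=(\ell,i)$, where $\ell$ is a uniform line and $i$ is an independent uniform element of $[q+1]$. Given $X$, the label $Y$ is a uniform point of $\ell$ under $P_1$, and a uniform plane through $\ell$ under $P_2$. Both class-priors are uniform.

If $\dim(\ell\cap\ell')$ equals $2$, $1$ or $0$, the two lines share $q+1$, $1$ or $0$ points, respectively. They share the same number of planes, because $\dim(\ell+\ell')$ then equals $2$, $3$ or $4$. So $\Pr(Y=Y'\mid X,X')$ is the same under $P_1$ and $P_2$, and the distributions are pairwise equivalent.

Let $h_1(\ell,i)$ be the $i$-th point of $\ell$, and let $h_2(\ell,i)$ be its $i$-th plane. Under $P_s$, the classifier $h_s$ attains the Bayes accuracy $1/(q+1)$.

The pair $(h_{3-s}(X),Y)$ is uniform on the $K(q^2+q+1)$ incident point–plane pairs, since exactly $q+1$ lines pass through a given point within a given plane containing it. The incidence graph is regular and bipartite, so it has a perfect matching. Hence $A(h_{3-s})=1/(q^2+q+1)$.

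**Part 2.** Let $\mathcal X=\{1,2,3\}$, and let $P_1(x,y)$ be proportional to $(v_x)_y$ for nonnegative vectors $v_1,v_2,v_3$. Obtain $P_2$ by exchanging the points $1$ and $3$, which preserves the class-priors. If
$$\|v_1\|_2=\|v_3\|_2,\qquad\langle v_1,v_2\rangle=\langle v_3,v_2\rangle, \tag{F.1}$$
then $\sum_y\mu_y\otimes\mu_y$ is preserved. If also $\|v_1\|_1=\|v_3\|_1$, the marginal of $X$ is preserved, and the distributions are pairwise equivalent.

Let $h_1$ induce the partition $\{1,2\},\{3\}$, and let $h_2$ induce $\{1\},\{2,3\}$. The table lists their errors under $P_1$. Under $P_2$ the two errors are exchanged.

| $v_1$ | $v_2$ | $v_3$ | $R(h_1)$ | $R(h_2)$ |
|---|---|---|---|---|
| $(4,1,1)$ | $(6,3,0)$ | $(3,3,0)$ | $8/21$ | $11/21$ |
| $(9,0,1,1,1,1)$ | $(14,6,0,0,0,0)$ | $(6,7,0,0,0,0)$ | $16/46$ | $24/46$ |
| $(\sqrt2,0)$ | $(1+\sqrt2,1)$ | $(1,1)$ | $1-1/\sqrt2$ | $1/2$ |

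The first two rows satisfy all three conditions and prove Part 2. $\square$

The last row satisfies (F.1) and has error ratio $\kappa$. It is the two-class example for S pairs mentioned in Section 4.1.

## G. Proof of Theorem 6

When $K$ is a power of four, $\mathbb R^K$ has $K/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm K^{-1/2}$ (Cameron and Seidel, 1973; see also Boykin et al., 2005).

Put $N=K^{1/3}$. Take a vector $z$ from one basis, and take $N$ other bases $\{e^w_y\}_{y\in[K]}$, $w\in[N]$. Change signs so that $\langle e^w_y,z\rangle=K^{-1/2}$ for all $w$ and $y$. Then $\sum_ye^w_y=\sqrt K\,z$. The vectors $f^w_y=e^w_y-z/\sqrt K$ are orthogonal to $z$ and satisfy $\sum_yf^w_y=0$.

**Construction.** Let $X$ be uniform on $[K]^N$, and put $F(x)=\sum_wf^w_{x_w}$. Then
$$\langle F(x),e^w_y\rangle=\mathbf 1[x_w=y]-\frac1K+\rho_{w,y}(x),\qquad\rho_{w,y}(x)=\sum_{w'\ne w}\langle f^{w'}_{x_{w'}},e^w_y\rangle.$$
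The summands of $\rho_{w,y}(X)$ are independent and centered, and each lies in an interval of length $2/\sqrt K$.

Let $t=\sqrt{6N\log K/K}$, and let $\Omega$ be the set where $|\rho_{w,y}|\le t$ for all $w,y$. Hoeffding's inequality and a union bound give
$$\Pr(X\notin\Omega)\le2NK\cdot K^{-3}\le1/K.$$

Define $\psi=F\mathbf 1_\Omega-\mathbb E[F\mathbf 1_\Omega]$. We have $|\langle\mathbb E[F\mathbf 1_\Omega],e^w_y\rangle|\le1/K+t$. Therefore, for all $x,w,y$,
$$\big|\langle\psi(x),e^w_y\rangle-\mathbf 1[x_w=y]\mathbf 1_\Omega(x)\big|\le2(1/K+t)\le4t.$$
Set $\gamma=1/(4tK)$, and define
$$P_w(y\mid x)=\frac1K+\gamma\langle\psi(x),e^w_y\rangle.$$
These numbers sum to one over $y$, because $\psi(x)\perp z$. They also satisfy
$$\gamma\,\mathbf 1[x_w=y]\mathbf 1_\Omega(x)\le P_w(y\mid x)\le\frac2K+\gamma\,\mathbf 1[x_w=y], \tag{G.1}$$
so they are valid conditional probabilities.

**Pairwise equivalence.** The class-priors are uniform because $\mathbb E\psi=0$. By Parseval's identity,
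$$\sum_yP_w(y\mid x)P_w(y\mid x')=\frac1K+\gamma^2\langle\psi(x),\psi(x')\rangle,$$
which does not depend on $w$.

**Bayes accuracy.** By (G.1) and $K\ge64$, the classifier $x\mapsto x_w$ has accuracy under $P_w$ at least
$$\gamma\Big(1-\frac1K\Big)=\frac{(1-1/K)K^{-2/3}}{4\sqrt{6\log K}}\ge\frac{K^{-2/3}}{10\sqrt{\log K}}.$$

**Accuracy of an arbitrary classifier.** Fix $h$, and let $\sigma_w$ be its best renaming under $P_w$. For $i\in[K]$, put $J_i=\#\{w:X_w=\sigma_w(i)\}$. Every integer $J\ge0$ satisfies $J\le1+\binom J2$, so
$$\mathbb E\max_iJ_i\le1+\sum_i\mathbb E\binom{J_i}2=1+\frac1K\binom N2\le2.$$
Write $A_w$ for accuracy under $P_w$. By (G.1),
$$\frac1N\sum_wA_w(h)\le\frac2K+\frac\gamma N\,\mathbb E\,J_{h(X)}\le\frac2K+\frac{2\gamma}N\le\frac3K.$$

By pairwise equivalence, a learner's output has the same law under every $P_w$. Averaging the last inequality over this law shows that its expected accuracy is at most $3/K$ for some $w$. $\square$
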